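# Delaying Rejection by Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

Olszewski and Sandroni showed that an uninformed expert can postpone rejection by an empirical test for any prescribed number of periods, with nearly the probability guaranteed to an informed expert. Their theorem assumes that the permissible theories form a convex, compact set, and that the test is likely to accept each of them when it is true. Their proof rests on Fan's minimax theorem.

We give a direct, one-paragraph proof. It minimizes a finite sum of squares and reads the expert's strategy from the first-order condition. No minimax, separation or fixed-point theorem is invoked. With a limit argument, the same proof shows that convexity suffices without compactness, and that the informed expert's guarantee can be matched exactly.

## 1. Introduction

Those who rely on a probabilistic theory usually cannot check how it was obtained. They can only compare it with data. It therefore matters whether such a comparison can tell an author who knows the process from one who merely knows the test.

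Suppose that a process generates a sequence of zeros and ones. An expert, Bob, announces at the outset a probability measure $P$ on sequences, called his theory. A tester, Alice, assigns to each theory $P$ a set $A_P$ of sequences on which she accepts it. She believes that the true process lies in a set $\Lambda$, called the paradigm. To protect an informed expert, she makes sure that

$$P(A_P)\geq 1-\varepsilon \quad\text{for every } P\in\Lambda. \tag{1.1}$$

An uninformed Bob may still do well by drawing his theory at random. Foster and Vohra (1998) discovered this for the calibration test, and Sandroni (2003) extended it to general tests of forecasts over a fixed horizon. Some tests with an unbounded horizon resist such manipulation (Dekel and Feinberg (2006), Olszewski and Sandroni (2009b)).

The main theorem of Olszewski and Sandroni (2009a) says that even these tests cannot expose Bob by a fixed date. Let $\Lambda$ be convex and compact, and let (1.1) hold. Then, for each date $m$, Bob has a lottery over theories that survives until $m$ with probability almost $1-\varepsilon$, whichever process in $\Lambda$ is true. Their proof sets up a game between Nature and Bob, in which Bob's strategies are measures on a space of measures, and appeals to the minimax theorem of Fan (1953).

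We write the lottery down instead. Up to date $m$, Alice's test has only finitely many different acceptance sets. Bob keeps one theory for each, and fixes a target $c<1-\varepsilon$. Under a given process, define the *surplus* of a theory as the amount, if any, by which its chance of surviving exceeds $c$. Bob's rule is:

> Find a process in the paradigm that minimizes the sum of the squared surpluses. Announce each theory with probability proportional to its surplus under that process.

The first-order condition of this minimization shows that the lottery attains the target under every process in the paradigm. Sums of this kind have been used in game theory since Brown and von Neumann (1950). Our contribution is to show that one such sum proves the whole theorem.

Section 2 sets out the model. Section 3 states the theorem and compares our proof with earlier ones. Section 4 examines the assumptions, and section 5 concludes. The proofs of the two propositions are in section 6.

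## 2. Basic concepts

The model is that of Olszewski and Sandroni (2009a). The set of *paths* is $\Omega=\{0,1\}^\infty$, with the product topology and its Borel $\sigma$-algebra. An *$m$-cylinder* is the set of all paths that begin with a given string of $m$ outcomes.

A *theory* is a probability measure on $\Omega$. The set $\Delta(\Omega)$ of theories carries the weak\* topology and its Borel $\sigma$-algebra. A *paradigm* is a nonempty set $\Lambda\subseteq\Delta(\Omega)$. If $B$ is a union of $m$-cylinders, then its indicator is continuous, so $Q\mapsto Q(B)$ is continuous on $\Delta(\Omega)$.

**Definition 1.** *A test is a map $T:\Omega\times\Delta(\Omega)\to\{0,1\}$ for which every acceptance set $A_P=\{s: T(s,P)=1\}$ is measurable. It accepts any data-generating process in $\Lambda$ with probability $1-\varepsilon$ if (1.1) holds.*

Alice has rejected $P$ by period $m$ if no continuation of the first $m$ outcomes belongs to $A_P$. Thus $P$ survives $m$ periods exactly on the set

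$$A_P^m=\text{the union of the $m$-cylinders that meet } A_P .$$

Clearly $A_P\subseteq A_P^m$.

A *random generator of theories* is a probability measure $\zeta$ on $\Delta(\Omega)$. Bob draws his theory from $\zeta$, independently of the data.

**Definition 2.** *Given $T$ and $\Lambda$, rejection can be delayed for $m$ periods with probability $p$ if some random generator of theories $\zeta$ satisfies*

$$(R\times\zeta)\{(s,P): s\in A_P^m\}\geq p\quad\text{for every } R\in\Lambda. \tag{2.1}$$

*Rejection can be arbitrarily delayed with probability $p$ if this is so for every $m$.*

Our generators have finite support. If $\zeta$ selects $P_i$ with probability $z_i$, for $i=1,\dots,k$, then the left side of (2.1) equals

$$\sum_{i=1}^k z_i\,R(A^m_{P_i}). \tag{2.2}$$

Indeed, outside a null set, the event in (2.1) is the union of the rectangles $A^m_{P_i}\times\{P_i\}$. So, with the product measure completed as usual, the test need not be measurable in $P$.

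## 3. Impossibility result

The following is proposition 1 of Olszewski and Sandroni (2009a).

**Proposition 1.** *Let $\varepsilon\in[0,1]$ and $0<\delta\leq 1-\varepsilon$. Suppose that the paradigm $\Lambda$ is convex and compact, and that the test $T$ accepts any data-generating process in $\Lambda$ with probability $1-\varepsilon$. Then rejection can be arbitrarily delayed with probability $1-\varepsilon-\delta$.*

The proposition covers the paradigm of all theories and the paradigm of exchangeable processes. Alice's verdict may depend on the entire theory, and may do so discontinuously. Bob's lottery depends on the test, the paradigm, $m$ and the target probability, but not on the true process.

### 3.1. Comparison with the literature

The use of the minimax theorem against a tester originates in a 1995 argument of Hart for calibration (see Hart (2023)). He obtains a finite game by rounding forecasts to a grid. An arbitrary test may react sharply to rounding, and the general results, beginning with Sandroni (2003), use Fan's theorem. Olszewski and Sandroni (2009a) truncate the test at period $m$ and then quote their result on finite tests (2009b), which is derived from Fan's theorem. The truncation $A_P^m$ is theirs, and we keep it.

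The shortest earlier proof known to us is in appendix A of Sandroni and Shmaya (2013). It is stated for finite tests that use only the forecasts along the realized path, but the argument applies to the truncation of a general test. It defines Bob's payoff on pairs consisting of a generator and a process, notes bilinearity and continuity, and applies Fan's theorem. The passage from "each process has a good reply" to "one lottery is good against all processes" is the entire difficulty, and that passage is left to the citation.

The proof in section 6 is of about the same length and includes that passage. It needs two facts from calculus. A continuous function on a compact set has a minimum, and a differentiable function on $[0,1]$ that is smallest at $0$ has a nonnegative derivative there.

Other ways of replacing Fan's theorem take more steps. One can run a no-regret algorithm, as Freund and Schapire (1999) do for matrix games. This calls for an iteration, a step size and a regret bound. (For computational treatments of expert testing, see Fortnow and Vohra (2009) and Chung, Lui and Pass (2013).) One can also separate two convex sets. Then the separation theorem must be proved, and the separating vector must be shown to be nonnegative. In our proof the weights are given by a formula and are nonnegative by definition.

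The analytic device is not ours. Brown and von Neumann (1950) used the sum of squared positive parts to solve zero-sum games by differential equations; see also Nikaidô (1959). That sum is the squared distance to an orthant, so minimizing it is an instance of the classical nearest-point argument for separation (von Neumann and Morgenstern (1944)). Weights proportional to positive parts also appear in Blackwell's (1956) approachability strategy for an orthant, and in the regret matching of Hart and Mas-Colell (2000). We apply the device once, without dynamics, after grouping theories by their truncated acceptance sets.

### 3.2. Intuition of proposition 1

Let $Q$ be the process that minimizes the sum of squared surpluses. By (1.1), some theory has a positive surplus under $Q$, namely the one that Alice treats as she would treat $Q$ itself. So Bob's lottery is well defined. It attains the target under $Q$, because it uses only theories that do.

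Now suppose that the lottery did worse under another process $R$ than under $Q$. The gradient of the sum of squares is proportional to Bob's weights. Hence a small move from $Q$ toward $R$ would lower the sum, contrary to the choice of $Q$. So $Q$ is the worst case for the lottery, and the target is attained throughout the paradigm.

## 4. The role of the assumptions

### 4.1. Compactness and slack

The proof sees a process only through the probabilities of finitely many events. Those probabilities range over a bounded subset of a Euclidean space, whatever the paradigm. This lets us discard both compactness and $\delta$.

**Proposition 2.** *Let $\varepsilon\in[0,1]$. Suppose that the paradigm $\Lambda$ is convex, and that the test $T$ accepts any data-generating process in $\Lambda$ with probability $1-\varepsilon$. Then, for every $m$, rejection can be delayed for $m$ periods with probability $1-\varepsilon$, by a generator supported on finitely many theories in $\Lambda$.*

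The bound cannot be raised. Let $\Lambda=\{P\}$, where the first outcome is 1 with $P$-probability $1-\varepsilon$. Let Alice accept only if Bob announces $P$ and the first outcome is 1. Then no generator survives the first period with probability above $1-\varepsilon$.

### 4.2. Convexity

Olszewski and Sandroni (2009a, section 4.1) show that convexity cannot be dropped. Moreover, no proof of proposition 1 can avoid the substance of the minimax theorem, because the proposition implies it.

To see this, take an $m\times n$ matrix $M$ with entries in $[0,1]$. Let $v=\min_y\max_i (My)_i$, where $y$ ranges over probability vectors, and assume $v>0$ (the case $v=0$ is trivial). For each column $j$, choose a process $R_j$ under which the $i$th outcome is 1 with probability $M_{ij}$, for all $i\leq m$. Let $\Lambda$ be the convex hull of $R_1,\dots,R_n$.

For $P\in\Lambda$, let $i(P)$ be the first period $i\leq m$ in which $P$ gives outcome 1 its highest probability. Alice accepts $P$ if outcome $i(P)$ is 1, and she rejects all theories outside $\Lambda$. Then (1.1) holds with $1-\varepsilon=v$.

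For small $\delta>0$, take the generator $\zeta$ given by proposition 1 and put $x_i=\zeta\{P\in\Lambda: i(P)=i\}$. Then $\sum_i x_iM_{ij}\geq v-\delta$ for every $j$. This remains true when any missing mass is added to $x_1$. So the row player can guarantee $v-\delta$ for all small $\delta$, which is the nontrivial half of von Neumann's theorem.

## 5. Conclusion

When the paradigm is convex and the test is likely to accept the truth, an uninformed expert can match the informed expert's guarantee over any fixed horizon. To come within $\delta$ of that guarantee, he needs only a finite list of theories and the solution of one least-squares problem. The list can be very long, and we make no claim that his strategy is easy to compute.

## 6. Proofs

We write $x_+=\max\{x,0\}$. The function $x\mapsto (x_+)^2$ is differentiable everywhere, with derivative $2x_+$.

**Proof of proposition 1:** Fix $m$ and put $c=1-\varepsilon-\delta$. Since there are finitely many $m$-cylinders, the sets $A_P^m$, $P\in\Lambda$, form a finite list $B_1,\dots,B_k$. Choose $P_i\in\Lambda$ with $A^m_{P_i}=B_i$. By compactness, the continuous function

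$$F(Q)=\sum_{i=1}^k\big[(Q(B_i)-c)_+\big]^2$$

attains its minimum over $\Lambda$ at some $Q$. Let $w_i=(Q(B_i)-c)_+$. These weights are not all zero, because $A_Q^m$ is on the list and $Q(A_Q^m)\geq Q(A_Q)\geq 1-\varepsilon>c$. Take any $R\in\Lambda$. By convexity, $(1-t)Q+tR\in\Lambda$ for $t\in[0,1]$, so

$$0\leq \frac{d}{dt}F\big((1-t)Q+tR\big)\Big|_{t=0^+}=2\sum_i w_i\big(R(B_i)-Q(B_i)\big).$$

Since $Q(B_i)>c$ whenever $w_i>0$, it follows that

$$\sum_i w_i\,R(B_i)\;\geq\;\sum_i w_i\,Q(B_i)\;\geq\; c\sum_i w_i .$$

Let $\zeta$ select $P_i$ with probability $w_i/\sum_j w_j$. By (2.2), Bob survives $m$ periods with probability at least $c$ under every $R\in\Lambda$. ■

**Proof of proposition 2:** Fix $m$, and define $B_i$ and $P_i$ as above. Let $K$ be the closure in $[0,1]^k$ of

$$\{(R(B_1),\dots,R(B_k)) : R\in\Lambda\}.$$

The set $K$ is convex and compact. By (1.1), the inequality $\max_i x_i\geq 1-\varepsilon$ holds on the displayed set, and hence on $K$.

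For $c<1-\varepsilon$, let $q$ minimize $\sum_i[(x_i-c)_+]^2$ over $x\in K$, and put $w_i=(q_i-c)_+$. Some $w_i$ is positive. Differentiating along the segment from $q$ to any $x\in K$ gives, as before,

$$\sum_i w_ix_i\geq\sum_i w_iq_i\geq c\sum_i w_i.$$

So the probability vector $z^c=w/\sum_i w_i$ satisfies $z^c\cdot x\geq c$ for all $x\in K$.

Let $c$ increase to $1-\varepsilon$ along a sequence on which $z^c$ converges to a probability vector $z$. Then $z\cdot x\geq1-\varepsilon$ for all $x\in K$. By (2.2), the generator that selects $P_i$ with probability $z_i$ has the required property. ■
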